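\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}

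\title{Generalization Bounds for Neural Networks via Complex Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Daniely and Granot on the class
\[
\cn=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1 : \|W_j-W_j^0\|\le O(1),\ \|W_j-W_j^0\|_F\le R\right\}
\]
of networks of width $d$ and constant depth $t$. Here the reference matrices $W_j^0$ have bounded spectral norm, the inputs have norm at most $\sqrt d$, and $\rho$ is a strongly bounded activation, such as the sigmoid. The theorem says that $\cn$ has approximate description length $\tilde O(dR^2)$ and sample complexity $\tilde O\left(\frac{dR^2}{\epsilon^2}\right)$. We recover both statements, with logarithmic factors whose exponents do not grow with the depth, and with descriptions that need no seed.

The proof rests on one observation: if the weights are perturbed by \emph{complex} Gaussian noise, then the activations create no bias, because they are holomorphic near the real line. The sample complexity bound follows from this by a packing argument of a few lines, and the description length bound follows by sampling the noise.
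\end{abstract}

\tableofcontents

\section{Introduction}

How many examples are needed to learn a network whose weights stay close to their initial values? For a typical case, take inputs in $[-1,1]^d$, a constant number $t$ of layers of width $d$, and initial matrices $W_1^0,\ldots,W_t^0$ of spectral norm $O(1)$, and consider
\[
\cn=\left\{W_t\circ\rho\circ\cdots\circ\rho\circ W_1 : \|W_j-W_j^0\|\le O(1),\ \|W_j-W_j^0\|_F\le R\right\}.
\]
Counting parameters gives a sample complexity of $\tilde O(d^2/\epsilon^2)$, and the norm-based analysis of Bartlett, Foster and Telgarsky~\cite{BFT} gives $\tilde O(d^2R^2/\epsilon^2)$. Daniely and Granot~\cite{DG19} proved a bound of $\tilde O(dR^2/\epsilon^2)$ for a family of smooth activations that includes $\frac{e^x}{1+e^x}$ and $\ln(1+e^x)$. For $R^2\ll d$ this is well below the number of parameters.

Their proof bounds the \emph{approximate description length} (ADL) of $\cn$, which is the number of bits in an unbiased, low-variance random description of a network. It develops a calculus of such descriptions, with matrix sketches, rules for sums and linear maps, and a variance formula for products. An activation is handled by a randomly truncated Taylor series, whose terms use independent descriptions of the previous layer. The center of that series is found by taking medians, and is stored in a separate string called the seed. The construction is nested $t$ times, and loses a factor of $\log d$ each time.

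To our knowledge this is still the only proof. Networks with one hidden layer are now understood under weaker assumptions on $\rho$ \cite{VSS,DG24,MS}. For deep networks, Shamir~\cite{Shamir} recently gave a width-independent bound for Lipschitz activations. It is stated for inputs in the unit ball and zero reference matrices, and it scales as $\epsilon^{-4}$, so it does not imply the bound above.

Is the recursion necessary? We show that it is not. We perturb every weight by a complex Gaussian of variance $O(\sigma^2/d)$, and prove that, for small $\sigma$, each neuron moves by only about $\sigma$ (lemma~\ref{lem:noise}). For any network in $\cn$, the law of the perturbed weights is within divergence $O(dR^2/\sigma^2)$ of one fixed Gaussian. Hence $\cn$ cannot contain many well-separated functions, and this already proves the sample complexity bound. To obtain the ADL bound as well, we describe a network by samples from that fixed Gaussian. The resulting theorem~\ref{thm:main} is somewhat stronger than the original. The ADL drops from $O(dR^2\log^{t+1}d)$ plus a seed to $O(dR^2\log^2d)$, which answers, for this class, the question in \cite{DG19} of whether seeds are needed. The price is that we use It\^o's formula, and that our decoder is obtained by the probabilistic method. We do not revisit the separate lower bound of \cite{DG19}.

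The tools that we combine are known. Real Gaussian perturbations of the weights are standard in PAC-Bayes bounds~\cite{NBS}, and Nagarajan and Kolter~\cite{NK} apply them one layer at a time while tracking the pre-activations. Stefanski~\cite{Stefanski} used imaginary noise to remove the bias of an analytic function of a Gaussian, and the link between holomorphic functions and Brownian motion goes back to L\'evy. Our packing argument is Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann; see \cite[Section 3.3]{LT}. The sources of the two steps that give the ADL bound are cited in section~\ref{sec:adl}. The new ingredient is lemma~\ref{lem:noise}.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or of a tuple of matrices. Activations act coordinate-wise. Following \cite{DG19}, $\rho:\reals\to\reals$ is \emph{strongly bounded} if there is $B$ such that $\|\rho^{(n)}\|_\infty\le n!B^n$ for every $n\ge1$. We may and do take $B\ge1$.

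Throughout, we fix such a $\rho$, a depth $t$, numbers $r,R>0$, and real $d_j\times d_{j-1}$ matrices $W_j^0$ with $\|W_j^0\|\le r$, for $j=1,\ldots,t$. We put $d=\max_jd_j$, and let $\cx$ be the ball of radius $\sqrt d$ in $\reals^{d_0}$ and $\sphere$ the unit sphere of $\reals^{d_t}$. The admissible weights and the corresponding class are
\begin{gather*}
\cw=\left\{(W_1,\ldots,W_t):\|W_j-W_j^0\|\le r\text{ and }\|W_j-W_j^0\|_F\le R\text{ for all }j\right\},\\
\ch=\{h_W:W\in\cw\},\qquad h_W=W_t\circ\rho\circ W_{t-1}\circ\cdots\circ\rho\circ W_1 .
\end{gather*}
The constants hidden in $\lesssim$ and $O(\cdot)$, and the positive constants $c,c_0,c_1$, depend only on $t,r$ and $\rho$.

\subsection{Uniform Convergence and Covering Numbers}
For a loss $\ell:\reals^{d_t}\times\cy\to\reals$, a distribution $\cd$ on $\cx\times\cy$ and a sample $S=((\x_j,y_j))_{j=1}^m$, let
\[
\rep_\cd(S,\ch)=\sup_{h\in\ch}\Big[\E_{(\x,y)\sim\cd}\,\ell(h(\x),y)-\frac1m\sum_{j=1}^m\ell(h(\x_j),y_j)\Big].
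\]
We consider losses that are bounded, and Lipschitz in the first argument with respect to $\|\cdot\|_\infty$. After shifting and scaling, such a loss is $1$-Lipschitz with values in $[0,1]$, and we assume this normalization.

For a finite $A\subset\cx$ let $\|h\|_A=\max_{\x\in A}\|h(\x)\|_\infty$. Let $N_\infty(\ch,m,\epsilon)$ be the least $N$ such that, whenever $|A|\le m$, the class $\ch$ is covered by $N$ balls of $\|\cdot\|_A$-radius $\epsilon$. The next lemma is the textbook combination of symmetrization with the inequalities of Dudley and McDiarmid; see \cite[Chapters 26--27]{SB} and \cite[Lemma A.5]{BFT}.

\begin{lemma}\label{lem:dudley}
For $S\sim\cd^m$ and every $0<\alpha\le1$,
\[
\E\,\rep_\cd(S,\ch)\lesssim\alpha+\frac1{\sqrt m}\int_\alpha^1\sqrt{\ln N_\infty(\ch,m,\epsilon)}\,d\epsilon .
\]
With probability at least $1-\delta$, $\rep_\cd(S,\ch)$ exceeds its mean by at most $\sqrt{\ln(1/\delta)/(2m)}$.
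\end{lemma}

\subsection{Approximate Description Length}
\begin{definition}[\cite{DG19}]
A random function $\hat h$ is a \emph{$1$-estimator} of $h$ on $A\subset\cx$ if, for all $\x\in A$ and $\bu\in\sphere$,
\[
\E\,\hat h(\x)=h(\x)\qquad\text{and}\qquad\E\langle\bu,\hat h(\x)-h(\x)\rangle^2\le1 .
\]
The class $\ch$ has \emph{approximate description length} $(n_s(m),n(m))$ if for each $A$ of size at most $m$ there is a deterministic decoder with the following property. Every $h\in\ch$ has a fixed string of at most $n_s(m)$ bits, its \emph{seed}, and a random string of expected length at most $n(m)$, which together decode to a $1$-estimator of $h$ on $A$.
\end{definition}
The strings in \cite{DG19} may also carry nested brackets. Plain nonempty strings are a special case, and are all that we use.

\subsection{Basic Inequalities}
We need two standard facts about Brownian motion \cite[Chapter IV]{RY}. The first is It\^o's formula for a function whose Laplacian vanishes.

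\begin{lemma}\label{lem:ito}
\begin{enumerate}
\item Let $f$ be harmonic on an open set $U\subset\reals^n$, let $\beta$ be a Brownian motion with covariance $\eta^2I$ per unit time, and let $\tau$ be a stopping time such that $\beta_s\in U$ for all $s\le\tau$. Then $f(\beta_{s\wedge\tau})-f(\beta_0)$ is a continuous local martingale with quadratic variation $\eta^2\int_0^{s\wedge\tau}\|\nabla f(\beta_{s'})\|^2ds'$.
\item If $X$ is a continuous local martingale with $X_0=0$ whose quadratic variation at time $s$ is at most a constant $v$, then $\E X_s^2\le v$ and $\Pr(|X_s|\ge\lambda)\le2e^{-\lambda^2/(2v)}$ for all $\lambda>0$.
\end{enumerate}
\end{lemma}

\section{Complex Noise}

\subsection{A Simplified Example}
To see why complex noise helps, consider the function $d^{-1/2}\sum_{j=1}^dz_j^2$ near $\z=0$. If each $z_j$ receives independent real noise $\sigma g_j$, with $g_j$ a standard Gaussian, then the output fluctuates by only $O(\sigma^2)$, but its mean moves by $\sigma^2\sqrt d$. So the dependence on the width comes entirely from the bias. If the noise is $\sigma(g_j+ig_j')$ instead, with $g_j'$ an independent copy of $g_j$, then the fluctuation is of the same order and the bias is gone, since $\E(g_j+ig_j')^2=0$. The same cancellation will take place in a deep network, as long as all its neurons stay in a region where $\rho$ is holomorphic.

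\subsection{Networks with Complex Weights}
\begin{lemma}\label{lem:extension}
$\rho$ extends to a $4B$-Lipschitz map $\complex\to\complex$ that is holomorphic on $|\im z|<\frac1{2B}$.
\end{lemma}
\begin{proof}
The Taylor series of $\rho$ at $a\in\reals$ converges on the disc $|z-a|<1/B$. It equals $\rho$ at the real points of the disc, where the $n$th remainder is at most $(B|z-a|)^n$. By the identity theorem these series define one holomorphic function on $|\im z|<1/B$. For real $a,b$ with $|b|\le\frac1{2B}$ it satisfies $|\rho'(a+ib)|\le\sum_{n\ge1}nB^n|b|^{n-1}\le4B$. Now precompose it with the projection of $\complex$ onto the strip $|\im z|\le\frac1{2B}$.
\end{proof}

We can therefore run the network with any tuple $V=(V_1,\ldots,V_t)$ of complex matrices of the right sizes:
\[
\y_0=\x,\qquad\z_j=V_j\y_{j-1},\qquad\y_j=\rho(\z_j).
\]
Let $\z(V,\x)=(\z_1,\ldots,\z_t)$ be the vector of all pre-activations. It has at most $td$ coordinates and is continuous in $V$. For $W\in\cw$ we have $\|W_j\|\le2r$, and always $\|\y_j\|\le|\rho(0)|\sqrt d+4B\|\z_j\|$. Hence
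\begin{equation}\label{eq:size}
\|\y_j(W,\x)\|,\ \|\z_j(W,\x)\|\lesssim\sqrt d\qquad(W\in\cw,\ \x\in\cx).
\end{equation}
Suppose that $V$ and $V'$ differ only in the $k$th matrix, and that the later matrices have spectral norm at most $2r$. Then $\z_k$ changes by $(V_k-V_k')\y_{k-1}$, and each later layer amplifies the change by at most $8Br$. Thus
\begin{equation}\label{eq:layer}
\|\z(V,\x)-\z(V',\x)\|\lesssim\|\y_{k-1}(V,\x)\|\cdot\|V_k-V_k'\|_F .
\end{equation}
Changing the matrices one at a time, and then the input, we get in particular
\begin{equation}\label{eq:lip}
\|h_W(\x)-h_{W'}(\x')\|\lesssim\sqrt d\,\|W-W'\|_F+\|\x-\x'\|\qquad(W,W'\in\cw,\ \x,\x'\in\cx).
\end{equation}

Let $M=\sqrt d+\sup_{W\in\cw,\x\in\cx}\|h_W(\x)\|$, so that $M\lesssim\sqrt d$. For complex $V$ we define $h_V(\x)$ to be the projection of $\re\z_t(V,\x)$ onto the ball of radius $M$. The projection does nothing if $\|\z(V,\x)-\z(W,\x)\|_\infty\le1$ for some $W\in\cw$. In particular, the definition agrees with the old one on $\cw$.

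\subsection{Noise Stability}
Fix a noise level $\sigma>0$. For $W\in\cw$ let $Q_W$ be the law of the tuple obtained by adding $\frac{\sigma}{\sqrt d}(g+ig')$ to every entry of $W$, where all the $g$'s and $g'$'s are independent standard Gaussians. Let $P=Q_{W^0}$ and $L_W=dQ_W/dP$. These measures are translates of one spherical Gaussian, so completing the square gives
\begin{equation}\label{eq:shift}
\E_PL_W^2=\exp\left(\frac{d\,\|W-W^0\|_F^2}{\sigma^2}\right)\le\Lambda:=\exp\left(\frac{tdR^2}{\sigma^2}\right).
\end{equation}

\begin{lemma}\label{lem:noise}
There are constants $c>0$ and $0<c_0\le\frac12$ such that the following holds for all $W\in\cw$, $\x\in\cx$ and $\bu\in\sphere$, with $V\sim Q_W$.
\begin{enumerate}
\item If $0<\lambda\le\frac1{4B}$, then $\Pr\left(\|h_V(\x)-h_W(\x)\|_\infty\ge\lambda\right)\le4td\,e^{-c\lambda^2/\sigma^2}$.
\item If $\sigma\le c_0/\sqrt{\ln(2d)}$, then $\E\inner{\bu,h_V(\x)-h_W(\x)}^2\lesssim\sigma^2$.
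\end{enumerate}
\end{lemma}
\begin{proof}
We omit $\x$ from the notation, and add the noise gradually. Start at $V(0)=W$. During the time interval $[k-1,k]$, let the real and imaginary parts of the entries of $V_k$ perform independent Brownian motions of variance $\sigma^2/d$ per unit time, while the other matrices stay fixed. Then $V=V(t)$ has law $Q_W$. Let $\tau$ be the first time $s\le t$ at which $\|\z(V(s))-\z(W)\|_\infty=\lambda$, and let $\tau=\infty$ if there is none.

Let $f$ be the real or the imaginary part of $\bv^T\z$, for a real unit vector $\bv$. At every time $s\le\tau$ in $[k-1,k]$, two things hold.
\begin{itemize}
\item Since $\z(W)$ is real, $V(s)$ lies in the open set on which $\|\im\z\|_\infty<\frac1{2B}$. On this set $\z$ is holomorphic, so $f$ is harmonic as a function of $V_k$.
\item The matrices after the $k$th are still those of $W$, and $\|\y_{k-1}(V(s))\|\le\|\y_{k-1}(W)\|+4B\lambda\sqrt d\lesssim\sqrt d$ by \eqref{eq:size}. So by \eqref{eq:layer}, the gradient of $f$ with respect to $V_k$ has norm $O(\sqrt d)$.
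\end{itemize}
Apply lemma~\ref{lem:ito}(1) on each of the $t$ intervals, conditionally on the past. We find that $X_s=f(V(s\wedge\tau))-f(W)$ is a continuous local martingale, whose quadratic variation at time $t$ is at most $t\cdot\frac{\sigma^2}d\cdot O(d)=O(\sigma^2)$. By lemma~\ref{lem:ito}(2),
\[
\E X_t^2\lesssim\sigma^2\qquad\text{and}\qquad\Pr(|X_t|\ge\lambda/2)\le2e^{-c\lambda^2/\sigma^2}.
\]
If $\tau\le t$, then $|X_t|\ge\lambda/2$ when $f$ is the real or the imaginary part of some coordinate of $\z$. There are at most $2td$ such functions, so
\[
\Pr(\tau\le t)\le4td\,e^{-c\lambda^2/\sigma^2}.
\]
If $\tau>t$, then $h_V=\re\z_t(V)$ and $\|h_V-h_W\|_\infty<\lambda$. This proves item 1.

For item 2 take $\lambda=\frac1{4B}$ and $f=\inner{\bu,\re\z_t}$. The quantity $\inner{\bu,h_V-h_W}$ equals $X_t$ if $\tau>t$, and is at most $2M$ in absolute value in any case. Its second moment is therefore $O\big(\sigma^2+d^2e^{-c\lambda^2/\sigma^2}\big)$. If $c_0$ is small enough then $d^2\le e^{c\lambda^2/(2\sigma^2)}$, and the second term is at most $e^{-c\lambda^2/(2\sigma^2)}\lesssim\sigma^2$.
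\end{proof}

\section{Sample Complexity of Neural Networks}

We can now prove the main theorem of \cite{DG19}, in the following sharper form.

\begin{theorem}\label{thm:main}
The class $\ch$ has approximate description length
\[
\left(1,\ O\left((1+dR^2)\ln^2(2d)\right)\right).
\]
The seed is the same for all networks, and one decoder works on all of $\cx$. Moreover, for every loss with values in $[0,1]$ that is $1$-Lipschitz with respect to $\|\cdot\|_\infty$, and every distribution $\cd$ on $\cx\times\cy$,
\[
\E_{S\sim\cd^m}\,\rep_\cd(S,\ch)\lesssim\sqrt{\frac{dR^2\ln(2md)}m}\,\ln\left(2+\frac m{dR^2}\right)=\tilde O\left(\sqrt{\frac{dR^2}m}\right).
\]
With probability at least $1-\delta$, the same bound holds for $\rep_\cd(S,\ch)$ itself, with an additional term $\sqrt{\ln(1/\delta)/(2m)}$.
\end{theorem}

For comparison, the description length in \cite{DG19} is $\left(O(dR^2\log^t(d)\log(md)),\,O(dR^2\log^{t+1}d)\right)$. It is derived there for $R\ge1$, in which case $1+dR^2\le2dR^2$. We keep the $1$ in order to cover all $R>0$, as a description has at least one bit.

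\subsection{Proof of the Generalization Bounds}

\begin{lemma}\label{lem:cover}
For $0<\epsilon\le1$ we have $\ln N_\infty(\ch,m,\epsilon)\lesssim dR^2\ln(2md)/\epsilon^2$.
\end{lemma}
\begin{proof}
Fix $A\subset\cx$ of size at most $m$, and for $W\in\cw$ let $E_W=\{V:\|h_V-h_W\|_A<\epsilon/2\}$. Take $\sigma^2=c_1\epsilon^2/\ln(2md)$ for a small constant $c_1$. Lemma~\ref{lem:noise}(1) with $\lambda=\frac\epsilon{4B}$ and a union bound over $A$ give $Q_W(E_W)\ge\frac12$. By the Cauchy--Schwarz inequality and \eqref{eq:shift},
\[
\tfrac14\le Q_W(E_W)^2=\left(\E_P[L_W1_{E_W}]\right)^2\le\Lambda\,P(E_W).
\]
Networks at $\|\cdot\|_A$-distance more than $\epsilon$ have disjoint events $E_W$. So a family of networks with all pairwise distances above $\epsilon$ has at most $4\Lambda$ members. A maximal such family is an $\epsilon$-cover, and its log-size is at most $\ln4+O(dR^2\ln(2md)/\epsilon^2)$. The term $\ln4$ can be absorbed, because if the family has two or more members then $\epsilon\lesssim\sqrt dR$ by \eqref{eq:lip}.
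\end{proof}

Both generalization bounds now follow from lemma~\ref{lem:dudley} with $\alpha=\min\{1,\sqrt{dR^2/m}\}$. \qed

\subsection{Proof of the Description Length Bound}\label{sec:adl}
By lemma~\ref{lem:noise}(2), the perturbed network has small error in every direction. It remains to make it take finitely many values, and then to make it exactly unbiased. For the first step we fix a list of samples from $P$ and choose among them by importance weights. This is how weights are encoded in \cite{HPH}, and the list is fixed as in Newman's theorem on shared randomness~\cite{Newman}.

\begin{lemma}\label{lem:codebook}
For every $0<\sigma\le c_0/\sqrt{\ln(2d)}$ there is a finite set $\cc$ of functions $\cx\to\reals^{d_t}$, with
\[
\ln|\cc|\lesssim\min\left\{d^2\ln(2d/\sigma),\ (1+dR^2)/\sigma^2\right\},
\]
such that for each $h\in\ch$ some random $\hat h\in\cc$ satisfies $\E\langle\bu,\hat h(\x)-h(\x)\rangle^2\lesssim\sigma^2$ for all $\x\in\cx$, $\bu\in\sphere$.
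\end{lemma}
\begin{proof}
Each of $\cw,\cx,\sphere$ lies in a Euclidean ball of radius $O(\sqrt d)$ and dimension at most $td^2$. So they have $(\sigma/\sqrt d)$-nets $\cw'\subset\cw$, $\cx'\subset\cx$, $\sphere'\subset\sphere$ whose product $T$ satisfies $\ln|T|\lesssim d^2\ln(2d/\sigma)$. By \eqref{eq:lip}, the set $\{h_W:W\in\cw'\}$ achieves the first bound.

For the second bound, let $w_W=L_W1_{\{L_W\le2\Lambda\}}$. By \eqref{eq:shift} and lemma~\ref{lem:noise}(2), every $(W,\x,\bu)\in T$ satisfies
\[
\E_{V\sim P}\,w_W(V)\ge1-\frac{\E_PL_W^2}{2\Lambda}\ge\frac12
\qquad\text{and}\qquad
\E_{V\sim P}\left[w_W(V)\inner{\bu,h_V(\x)-h_W(\x)}^2\right]\lesssim\sigma^2 .
\]
These are at most $2|T|$ expectations of variables with values in $[0,O(d\Lambda)]$. By Hoeffding's inequality and a union bound, there is a list $V^{(1)},\ldots,V^{(N)}$ with $N\lesssim d^2\Lambda^2\sigma^{-4}\ln(2|T|)$ on which each of these variables has average within $\sigma^2/4\le1/4$ of its expectation. Given $W\in\cw'$, draw an index $J$ with probability proportional to $w_W(V^{(J)})$. Dividing the second average by the first, we get
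\begin{equation}\label{eq:net}
\E_J\inner{\bu,h_{V^{(J)}}(\x)-h_W(\x)}^2\lesssim\sigma^2\qquad\text{for all }(W,\x,\bu)\in T.
\end{equation}
Let $\pi:\cx\to\cx'$ be a nearest point map, and let $\cc=\{h_{V^{(j)}}\circ\pi:j\le N\}$. For $W\in\cw$ put $\hat h=h_{V^{(J)}}\circ\pi$, with $J$ drawn for the nearest point of $\cw'$. Moving $(W,\x,\bu)$ to its nearest net points changes $\langle\bu,\hat h(\x)-h_W(\x)\rangle$ by $O(\sigma)$, by \eqref{eq:lip} and because all outputs have norm at most $M$. So \eqref{eq:net} gives the required error bound. Finally, $\ln N\lesssim dR^2/\sigma^2+\ln(2d/\sigma)\lesssim(1+dR^2)/\sigma^2$.
\end{proof}

For the second step we sample one term of a telescoping series. This way of removing bias is developed by McLeish~\cite{McLeish} and Rhee and Glynn~\cite{RG}, and it was used for ADL in \cite{DK,DG24}.

Let $\gamma\le c_0$ be a small constant. For $k\ge0$ let $\cc_k$ be the set given by lemma~\ref{lem:codebook} for $\sigma_k=2^{-k}\gamma/\sqrt{\ln(2d)}$. Given $h\in\ch$, let $\hat h_k\in\cc_k$ be its random approximations. Independently of them, draw an integer $K\ge1$ with $p_k=\Pr(K=k)$ proportional to $4^{-k}+2^{-k}/d$. The normalizing sum lies in $[\frac13,\frac43]$. Define
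\[
\hat h=\hat h_0+\frac{\hat h_K-\hat h_{K-1}}{p_K}.
\]
For all $\x\in\cx$ and $\bu\in\sphere$,
\[
\E\langle\bu,\hat h(\x)-h(\x)\rangle^2\lesssim\sigma_0^2+\sum_{k\ge1}\frac{\sigma_k^2}{p_k}\lesssim\frac{\gamma^2}{\ln(2d)}\sum_{k\ge0}\min\{1,d2^{-k}\}\lesssim\gamma^2 .
\]
The hidden constants do not depend on $\gamma$, so we can fix $\gamma$ to make the left side at most $1$. The expectation telescopes:
\[
\E\,\hat h(\x)=\E\,\hat h_0(\x)+\sum_{k\ge1}\E\big[\hat h_k(\x)-\hat h_{k-1}(\x)\big]=\lim_{k\to\infty}\E\,\hat h_k(\x)=h(\x).
\]
Thus $\hat h$ is a $1$-estimator of $h$ on $\cx$. We encode it by writing $K$ in unary, followed by the indices of $\hat h_0,\hat h_{K-1},\hat h_K$ in their sets. Note that $p_k\lesssim4^{-k}$ if $2^k\le d$, and $p_k\lesssim2^{-k}/d$ otherwise. Use the second size bound of lemma~\ref{lem:codebook} in the former range and the first in the latter. Up to a constant factor, the expected length is then at most
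\[
\sum_{k\ge0:\ 2^k\le d}4^{-k}\cdot4^k(1+dR^2)\ln(2d)\ +\sum_{k:\ 2^k>d}\frac{2^{-k}}d\cdot d^2\left(k+\ln(2d)\right)\ \lesssim\ (1+dR^2)\ln^2(2d).
\]
No seed was used, so a fixed bit can serve as one. This completes the proof of theorem~\ref{thm:main}. \qed

\section{Future Work}
Lemma~\ref{lem:noise} uses little about the architecture beyond holomorphy and the estimates \eqref{eq:size} and \eqref{eq:layer}, so it is natural to try it on residual and convolutional networks. On the other hand, holomorphy is essential to the argument, which therefore says nothing about the ReLU.

Some quantitative questions also remain. Our constants, unlike our logarithmic factors, may still grow exponentially with the depth. We do not know whether the factor $\ln^2(2d)$ in the description length can be removed. Finally, the sets in lemma~\ref{lem:codebook} are chosen at random, and it would be useful to have an efficient encoder with the same guarantee.

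\begin{thebibliography}{99}

\bibitem{BFT}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.

\bibitem{DG19}
A.~Daniely and E.~Granot.
Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019. arXiv:1910.05697.

\bibitem{DG24}
A.~Daniely and E.~Granot.
On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. In \emph{ALT}, 2024. arXiv:2211.09634.

\bibitem{DK}
A.~Daniely and G.~Katzhendler.
Approximate description length, covering numbers, and VC dimension. arXiv:2209.12882, 2022.

\bibitem{HPH}
M.~Havasi, R.~Peharz, and J.~M. Hern\'andez-Lobato.
Minimal random code learning: Getting bits back from compressed model parameters. In \emph{ICLR}, 2019.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

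\bibitem{MS}
R.~Magen and O.~Shamir.
Initialization-dependent sample complexity of linear predictors and neural networks. In \emph{NeurIPS}, 2023. arXiv:2305.16475.

\bibitem{McLeish}
D.~McLeish.
A general method for debiasing a Monte Carlo estimator. arXiv:1005.2228, 2010.

\bibitem{NK}
V.~Nagarajan and J.~Z. Kolter.
Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. In \emph{ICLR}, 2019. arXiv:1905.13344.

\bibitem{Newman}
I.~Newman.
Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2):67--71, 1991.

\bibitem{NBS}
B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro.
A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In \emph{ICLR}, 2018.

\bibitem{RY}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{RG}
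C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5):1026--1043, 2015.

\bibitem{SB}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem{Shamir}
O.~Shamir.
A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem{Stefanski}
L.~A. Stefanski.
Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics -- Theory and Methods}, 18(12):4335--4358, 1989.

\bibitem{VSS}
G.~Vardi, O.~Shamir, and N.~Srebro.
The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}, 2022. arXiv:2202.06233.

\end{thebibliography}

\end{document}
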